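# Federated Learning With One-Sided Error Compensation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study federated learning (FL) in which both the devices and the parameter server (PS) send stochastically quantized model updates. The lossy FL (LFL) algorithm of Amiri, Gündüz, Kulkarni and Poor compensates the quantization error at the devices but not at the PS. We ask whether this half of error compensation is better than none, and show that it can be much worse. Consider smooth strongly convex losses in dimension $d$, with fixed numbers of devices and quantization levels. As the number of rounds $T$ grows, the worst-case mean squared error of LFL is $\Theta(d/T)$. It falls to $\Theta(\sqrt d/T)$ if the error memories are removed, and to $\Theta(1/T)$ if the PS also keeps one. We determine the dependence on both quantization levels as well.

The cause is that compensated stochastic rounding makes small entries fire almost as often as large ones. When a dominant entry sets a fluctuating quantizer scale, an entry of relative size $\rho$ produces a nonzero message with frequency $\Theta(1/\log(1/\rho))$, compared with $\Theta(\rho)$ without compensation. Its memory has size $\rho^U$, where $U$ is asymptotically uniform on $[0,2/3]$.

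## 1 Introduction

In FL, $M$ devices minimize a loss $F(\theta)=\frac1M\sum_{m=1}^M F_m(\theta)$ over $\theta\in\mathbb R^d$ by exchanging model updates with a PS [2]. The LFL algorithm [1] quantizes the updates in both directions. It uses a variant of QSGD [3] whose grid runs from the smallest to the largest magnitude in the vector. Each device stores its quantization error and adds it to its next update, while the PS stores nothing.

The convergence analysis in [1] assumes a lossless uplink, so it does not describe how the device memories interact with the quantized broadcast. One would expect the memories to help, since they make the uplink errors cancel over time. However, an error and its later correction pass through the PS quantizer in different rounds. Each creates new noise there, and this noise is never cancelled. We determine how large it is.

**Related work.** Error compensation was introduced for gradient compression in [4]. With a contractive compressor and a lossless downlink, it removes the effect of compression from the leading term of the convergence rate [5, 6]. Tight analyses of uplink compensation are given in [7]. Compensation on both links is studied in [8, 9], and lower bounds over classes of compressors in [14].

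Without compensation, unbiased compressors with variance parameters $\omega_1,\omega_2$ multiply the noise bound by $(1+\omega_1)(1+\omega_2)$ [10]. For the quantizer of [1] with fixed levels, each $\omega_j$ is of order $\sqrt d$, so this factor is of order $d$. Other bidirectional methods change the algorithm, for example by keeping an exact model at the PS [11, 12] or by combining control variates with local training [13].

Three works are closest to this one. Horváth and Richtárik [15] argue against error compensation by comparing upper bounds, and observe experimentally that adding it to a ternary stochastic quantizer can hurt. Philippenko and Dieuleveut [16] show that compressors with the same variance parameter can have different asymptotic errors. Moayedikia [17] expresses the bias of decayed top-$k$ compensation through the stationary law of the memory, with the model frozen at the optimum. We use a frozen chain of the same kind. These three works treat uplink compression only.

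**Our contributions.** We compare the four ways of placing error memories on the two links, with both links quantized.

- We find the worst-case coefficient of $1/T$ for each placement, tightly in $d$ and in both quantization levels (Theorem 2). With few levels and large $d$, the placement used by LFL is the worst of the four. For the scheme without memories, the result improves the factor $d$ given by the general bound to the tight factor $\sqrt d$.
- We prove that the memory of a small entry is asymptotically log-uniform when the quantizer scale fluctuates (Theorem 3).
- For gradient noise with one dominant entry and others of sizes $\rho_i$, we find the error on each instance (Theorem 4). The small entries contribute $\sum_i\rho_i^2$ without quantization, $\sum_i\rho_i$ with quantization alone, and $\sum_i1/\log(1/\rho_i)$ under LFL. The gap persists with many devices.

That compensating both links preserves the leading term is a known principle [8, 9], and we include this case for comparison. To our knowledge, the separation between one-sided and no compensation and the logarithmic law are new.

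**Notation.** A bar over a vector denotes its average over the devices $m=1,\dots,M$. We write $\|X\|_{L^2}=(\mathbb E\|X\|_2^2)^{1/2}$. The letters $c,C$ denote positive constants that may change between lines, and $A\asymp B$ means $cB\le A\le CB$. Throughout, $M\ge2$ and $d\ge4$. The quantization levels are integers $q_1,q_2\ge2$, and $q_{\max}=\max\{q_1,q_2\}$.

## 2 LFL and the Placement of Error Compensation

We describe four schemes at once. The switches $\chi_1,\chi_2\in\{0,1\}$ indicate whether the PS and the devices, respectively, compensate their errors. The PS holds a model $\theta(t)$ and the devices hold an estimate $\hat\theta(t)$. Initially $\hat\theta(0)=\theta(0)$ and all memories are zero.

### 2.1 Global Model Broadcasting

The quantizer $Q(\cdot,q)$ of [1] is recalled in Appendix A, where the following properties are verified.

**Lemma 1.** *Let $s=Q(x,q)$. Then $\mathbb Es=x$, $\mathbb E|s_i|=|x_i|$, $\|s\|_\infty=\|x\|_\infty$ and $\|x-s\|_\infty\le\|x\|_\infty/q$. Moreover,*
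$$\mathbb E(x_i-s_i)^2\le\min\Big\{\frac{\|x\|_\infty|x_i|}{q},\ \frac{\|x\|_\infty^2}{4q^2}\Big\}.\tag{1}$$
*The law of $Q(x,q)$ is weakly continuous in $x$, and $Q(\lambda x,q)$ has the law of $\lambda Q(x,q)$ for every real $\lambda$.*

After computing $\theta(t+1)$, the PS broadcasts a quantized update, and the devices set
$$\hat\theta(t+1)=\hat\theta(t)+Q\big(\theta(t+1)-\hat\theta(t)+\chi_1\delta_0(t),\,q_1\big).\tag{2}$$
The memory $\delta_0(t+1)$ is the input of this quantizer minus its output.

### 2.2 Local Update Aggregation

In round $t$, device $m$ takes $\tau$ stochastic gradient steps from $\hat\theta(t)$ with learning rate $\eta(t)$. Let $\Delta\theta_m(t)$ be its total displacement. The device sends a quantized version, and the PS computes
$$\theta(t+1)=\hat\theta(t)+\frac1M\sum_{m=1}^MQ\big(\Delta\theta_m(t)+\chi_2\delta_m(t),\,q_2\big).\tag{3}$$
Again, $\delta_m(t+1)$ is the quantizer input minus its output.

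LFL is the case $(\chi_1,\chi_2)=(0,1)$. We call $(0,0)$ no compensation (NC), $(1,0)$ downlink compensation (DC), and $(1,1)$ bidirectional compensation (BC). All four use messages of the same length.

**Remark 1.** It is argued in [1, Remark 1] that broadcasting a difference already accumulates the error of the PS. Under the update rule (3) it does not. The difference $\theta(t+1)-\hat\theta(t)$ is exactly the average of the current messages, so the previous broadcast error is dropped.

## 3 Convergence Analysis

### 3.1 Preliminaries

**Assumption 1.** $F$ is $\mu$-strongly convex, with minimizer $\theta^*$.

**Assumption 2.** Mini-batches $\xi$ are independent across devices, local steps and rounds, and have a fixed law at each device. The stochastic gradient $\nabla F_m(\theta,\xi)$ is unbiased, is $L$-Lipschitz in $\theta$, and has a finite second moment at $\theta^*$.

The data may differ across devices. We use the learning rate $\eta(t)=1/(\mu\tau(t+\beta))$ with $\beta\ge2$, and study
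$$E_-=\liminf_{T\to\infty}T\,\mathbb E\|\theta(T)-\theta^*\|_2^2,\qquad E_+=\limsup_{T\to\infty}T\,\mathbb E\|\theta(T)-\theta^*\|_2^2.$$

Let $\zeta_m$ be the average of $\tau$ independent stochastic gradients of device $m$ at $\theta^*$. The *frozen chain* has state $(e_0,e_1,\dots,e_M)$. In one step it draws fresh $\zeta_1,\dots,\zeta_M$ and sets
$$\begin{aligned}
x_m&=\zeta_m+\chi_2e_m,\qquad s_m=Q(x_m,q_2),\qquad e_m'=x_m-s_m\qquad(1\le m\le M),\\
v&=\bar s,\qquad e_0'=v+\chi_1e_0-Q(v+\chi_1e_0,q_1).
\end{aligned}\tag{4}$$
The *noise power* of a stationary law of this chain is
$$P=\mathbb E\|\bar\zeta\|_2^2+(1-\chi_2)\,\mathbb E\|\bar e'\|_2^2+(1-\chi_1)\,\mathbb E\|e_0'\|_2^2.\tag{5}$$
Without quantization, only the first term is present.

We call coordinate $d$ *idle* if it is zero in every stochastic gradient that the algorithm evaluates. An example is a ridge-regularized weight that starts at zero and multiplies a feature that is always zero. When coordinate $d$ is idle, we restrict the chain to states whose $d$-th entries vanish.

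### 3.2 Convergence Rate

The first theorem, proved in Appendix B, reduces the convergence rate to the frozen chain.

**Theorem 1.** *Under Assumptions 1 and 2, the frozen chain has a stationary law. Let $P_-$ and $P_+$ be the infimum and supremum of $P$ over its stationary laws. Then*
$$\frac{P_-}{\mu(2L-\mu)}\le E_-\le E_+\le\frac{P_+}{\mu^2}.$$

The next theorem is proved in Appendix C.

**Theorem 2.** *Let $q_1,q_2\le\sqrt d$, and define $K$ as follows.*

| Scheme | BC | DC | NC | LFL |
|---|---|---|---|---|
| $K$ | $1$ | $\dfrac{\sqrt d}{q_2}$ | $\dfrac{\sqrt d}{\min\{q_1,q_2\}}$ | $\dfrac{d}{q_1q_{\max}}$ |

*Under Assumptions 1 and 2, if $\mathbb E\|\zeta_m\|_2^2\le G^2$ for all $m$, then $E_+\le11KG^2/\mu^2$. Conversely, there is such a problem, with $L=\mu$ and $\tau=1$, on which each of the four schemes has $E_-\ge cKG^2/\mu^2$. Here $c$ depends only on $M$.*

**Choice of $q_1$.** The ratio of the values of $K$ for LFL and NC is $q_2\sqrt d/q_{\max}^2$. In the range of Theorem 2, device memories therefore improve the worst-case order only once $q_1$ exceeds $d^{1/4}\sqrt{q_2}$. This requires a broadcast of at least about $\frac14\log_2d$ bits per entry.

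**Impact of the uplink.** The analysis in [1] charges the broadcast a factor $\varepsilon d/(4q_1^2)$, where $\varepsilon\le1$ measures how skewed the update is. With a lossless uplink, (1) shows that the true factor is at most $\sqrt d/q_1$. Linear growth in $d$ does occur once the uplink is quantized with compensation.

## 4 Gradient Noise With a Dominant Entry

We now describe the loss on individual instances. The following noise model has one entry that sets the quantizer scale and an arbitrary profile of smaller entries.

**Assumption 3.** We have $\tau=1$, coordinate $d$ is idle, and
$$\zeta_m=(\sigma_mR_m,\ u_{m,2},\dots,u_{m,d-1},\ 0).$$
Here $\sigma_m$ is a uniform sign, $R_m\in[3/5,1]$, and $\sigma_m$, $R_m$ and the vector $u_m$ are independent. There are numbers $0<\rho_i\le1/(100q_2)$ such that $\mathbb Eu_{m,i}=0$, $|u_{m,i}|\le\rho_i$ and $\mathbb Eu_{m,i}^2\ge\rho_i^2/3$.

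**Assumption 4.** Each $R_m$ has density $w$, where $w$ is Lipschitz on $\mathbb R$ and positive exactly on $(3/5,1)$.

The following theorem is proved in Appendix D.

**Theorem 3.** *Let $\chi_2=1$ and let Assumptions 3 and 4 hold. Under every stationary law, for $1\le m\le M$ and $1<i<d$,*
$$\Pr(s_{m,i}\ne0)\ \asymp\ q_2\,\mathbb E|x_{m,i}|\ \asymp\ q_2^2\,\mathbb Ee_{m,i}^2\ \asymp\ \frac1{\log(1/(q_2\rho_i))},$$
*with constants depending only on $w$. As $q_2\rho_i\to0$, the variable $\log(q_2|e_{m,i}|)/\log(q_2\rho_i)$ converges in law to the uniform distribution on $[0,2/3]$.*

Without compensation, the three quantities in the display are of order $q_2\rho_i$.

**Origin of the logarithm.** Informally, in units of the grid step, a memory of size $y$ waits about $1/y$ rounds before it triggers a message. That message leaves an error of order one, which a later message must undo. The scale has changed by then, so the correction leaves a residual whose density is roughly flat near zero. Weighting this density by the waiting time gives the law $dy/y$. Inputs of size $\rho$ cut the law off where the diffusion time $y^2/\rho^2$ equals the waiting time $1/y$, that is, at $y=\rho^{2/3}$.

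The uncompensated broadcast turns these extra messages into lasting noise. Define
$$D=\sum_{1<i<d}\frac1{\log(1/(q_2\rho_i))}.$$
The next theorem is proved in Appendix E.

**Theorem 4.** *Let Assumptions 1–4 hold. Up to constants depending only on $M$, $L/\mu$ and $w$, both $\mu^2E_-$ and $\mu^2E_+$ are as follows.*

| Scheme | Order of $\mu^2E_\pm$ |
|---|---|
| BC | $1+\sum_i\rho_i^2$ |
| DC | $1+\sum_i\rho_i/q_2$ |
| NC | $1+\sum_i\rho_i/\min\{q_1,q_2\}$ |
| LFL | $1+\sum_i\rho_i^2+D/(q_1q_{\max})$ |

*Furthermore, if $q_1\le q_2\sqrt{M/2}$, then*
$$\mu^2E_-^{\rm LFL}\ge\frac cM\Big(1+\frac{D}{q_{\max}^2}\Big),\qquad\mu^2E_+^{\rm NC}\le\frac1M+2\sum_i\rho_i,\tag{6}$$
*where $c$ depends only on $L/\mu$ and $w$.*

The condition on $q_1$ holds for the parameters used in [1], namely $M=40$ and $(q_1,q_2)=(2,2)$ or $(5,3)$. Substituting a power-law profile into (6) shows that averaging over devices does not remove the gap.

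**Corollary 1.** *In the setting of (6), let $\rho_i=1/(100q_2Mi^2)$. Then $\mu^2E_+^{\rm NC}\le2/M$, which is the order attained without quantization, whereas*
$$\frac{E_-^{\rm LFL}}{E_+^{\rm NC}}\ge\frac{c\,d}{q_{\max}^2\log(Md)}.$$
*The constant $c$ depends only on $L/\mu$ and $w$.*

## 5 Conclusion

Error compensation at the devices cancels the uplink errors, but it also turns nearly sparse messages into nearly dense ones. A coarse, uncompensated broadcast converts this activity into noise at the leading order. In the worst case, compensating only the uplink is slower by a factor of order $\sqrt d$ than compensating neither link, and on power-law instances the factor is at least of order $d/\log d$. One additional memory at the PS restores the lossless noise power at no communication cost.

These results concern strongly convex losses as $T\to\infty$. They do not explain the degradation under PS compensation that [1] observed when training neural networks with ADAM. The logarithmic law is proved for one dominant entry and an idle coordinate. Its form when many entries compete to set the quantizer range remains open.

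## References

[1] M. M. Amiri, D. Gündüz, S. R. Kulkarni, and H. V. Poor. Federated learning with quantized global model updates. arXiv:2006.10672, 2020.

[2] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[3] D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. NeurIPS, 2017.

[4] F. Seide, H. Fu, J. Droppo, G. Li, and D. Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. Interspeech, 2014.

[5] S. U. Stich, J.-B. Cordonnier, and M. Jaggi. Sparsified SGD with memory. NeurIPS, 2018.

[6] S. U. Stich and S. P. Karimireddy. The error-feedback framework: SGD with delayed gradients. JMLR, 21, 2020.

[7] D. Berg Thomsen, A. Taylor, and A. Dieuleveut. A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594, 2026.

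[8] H. Tang, X. Lian, C. Yu, T. Zhang, and J. Liu. DoubleSqueeze: Parallel stochastic gradient descent with double-pass error-compensated compression. ICML, 2019.

[9] S. Zheng, Z. Huang, and J. T. Kwok. Communication-efficient distributed blockwise momentum SGD with error-feedback. NeurIPS, 2019.

[10] C. Philippenko and A. Dieuleveut. Bidirectional compression in heterogeneous settings for distributed or federated learning with partial participation: tight convergence guarantees. arXiv:2006.14591, 2020.

[11] C. Philippenko and A. Dieuleveut. Preserved central model for faster bidirectional compression in distributed settings. NeurIPS, 2021.

[12] K. Gruntkowska, A. Tyurin, and P. Richtárik. EF21-P and friends: Improved theoretical communication complexity for distributed optimization with bidirectional compression. ICML, 2023.

[13] L. Condat, A. Maranjyan, and P. Richtárik. BiCoLoR: Communication-efficient optimization with bidirectional compression and local training. arXiv:2601.12400, 2026.

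[14] X. Huang, Y. Chen, W. Yin, and K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. arXiv:2206.03665, 2022.

[15] S. Horváth and P. Richtárik. A better alternative to error feedback for communication-efficient distributed learning. arXiv:2006.11077, 2020.

[16] C. Philippenko and A. Dieuleveut. Compressed and distributed least-squares regression: convergence rates with applications to federated learning. JMLR, 25, 2024.

[17] A. Moayedikia. Statistical inference for federated learning with compressed communication and decayed error feedback. arXiv:2612.43280.

[18] R. M. Gray. Quantization noise spectra. IEEE Transactions on Information Theory, 36(6), 1990.

## Appendix A: Stochastic Quantization

For $x\in\mathbb R^d$, let $x_{\min}=\min_i|x_i|$ and $\ell=(\|x\|_\infty-x_{\min})/q$. If $\ell=0$, set $Q(x,q)=x$. Otherwise, let $p_i$ be the fractional part of $(|x_i|-x_{\min})/\ell$. Independently for each $i$, round $|x_i|$ on the grid $x_{\min}+\ell\mathbb Z$, upward with probability $p_i$ and downward otherwise. Then restore the sign of $x_i$.

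*Proof of Lemma 1.* The rounding is unbiased, stays in $[x_{\min},\|x\|_\infty]$, and fixes both endpoints. It moves each entry by at most $\ell\le\|x\|_\infty/q$. Its variance is $\ell^2p_i(1-p_i)$, and $\ell p_i\le|x_i|$, which gives (1). Homogeneity follows from the definition.

Where $\ell>0$, the grid points and their probabilities are continuous in $x$. A sign can jump only at $x_i=0$, where $\mathbb E|s_i|=|x_i|$ tends to zero. As $\ell\to0$, the error tends to zero. This proves weak continuity. ∎

When $x$ has a zero entry, $Q$ is stochastic rounding to $\ell\mathbb Z$ with $\ell=\|x\|_\infty/q$. Writing $y=\operatorname{dist}(x_i,\ell\mathbb Z)$, the variance of entry $i$ is then
$$y(\ell-y)\ge\ell y/2\ge y^2.\tag{7}$$

## Appendix B: Proof of Theorem 1

Constants in this appendix may depend on everything except the round. Put $\gamma_t=\tau\eta(t)$ and $\lambda_t=\gamma_{t-1}/\gamma_t$, so that $\lambda_t\le3/2$ for $t\ge1$. Define
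$$g_m(t)=-\Delta\theta_m(t)/\gamma_t,\qquad e_m(t)=-\delta_m(t+1)/\gamma_t,\qquad e_m(-1)=0.$$
By homogeneity, round $t$ is a step of (4) with inputs $g_m(t)$ and old state $\lambda_te(t-1)$.

Following the virtual iterate method [5], let $z(t)=\hat\theta(t)+\chi_2\bar\delta(t)+\chi_1\delta_0(t)$. Equations (2) and (3) give
$$z(t+1)=z(t)-\gamma_t\big[\bar g(t)-(1-\chi_2)\bar e(t)-(1-\chi_1)e_0(t)\big].\tag{8}$$
Each quantization error has mean zero given everything that precedes it. The bracket therefore has second moment
$$P(t)=\mathbb E\|\bar g(t)\|_2^2+(1-\chi_2)\mathbb E\|\bar e(t)\|_2^2+(1-\chi_1)\mathbb E\|e_0(t)\|_2^2.$$

**Moment bounds.** Lemma 1 and $q_1,q_2\ge2$ give
$$\|e_m(t)\|_\infty\le\tfrac12\|g_m(t)\|_2+\tfrac34\|e_m(t-1)\|_\infty\qquad(m\ge1),$$
$$\|e_0(t)\|_\infty\le\sum_{m\ge1}\Big(\tfrac12\|g_m(t)\|_2+\tfrac34\|e_m(t-1)\|_\infty\Big)+\tfrac34\|e_0(t-1)\|_\infty.$$
Hence $N(t)=\sum_{m\ge1}\|e_m(t)\|_\infty+\frac16\|e_0(t)\|_\infty$ satisfies
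$$N(t)\le\tfrac78N(t-1)+\sum_m\|g_m(t)\|_2.\tag{9}$$

Let $A_t=\mathbb E\|z(t)-\theta^*\|_2^2$, $B_t=\mathbb EN(t-1)^2$ and $H_t=(1+A_t+B_t)^{1/2}$. These are finite by induction on $t$. We have $\|\hat\theta(t)-z(t)\|_{L^2}\le C\gamma_t\sqrt{B_t}$. By Assumption 2 and induction over the $\tau$ local steps, every local iterate of round $t$ is within $C\gamma_tH_t$ of $z(t)$ in $L^2$.

Let $\zeta_m(t)$ be formed from the mini-batches of round $t$, and let $\mathbb E_t$ condition on the earlier rounds. Then
$$\|g_m(t)-\zeta_m(t)\|_{L^2}\le L\sqrt{A_t}+C\gamma_tH_t,\qquad\|\mathbb E_t\bar g(t)-\nabla F(z(t))\|_{L^2}\le C\gamma_tH_t.\tag{10}$$
Expanding the square in (8) yields
$$A_{t+1}=A_t-2\gamma_t\mathbb E\langle z(t)-\theta^*,\nabla F(z(t))\rangle+\gamma_t^2\big(P(t)+O(\sqrt{A_t}\,H_t)\big).\tag{11}$$
The expected inner product lies between $\mu A_t$ and $LA_t$. By (9) and (10), $P(t)\le CH_t^2$. For large $t$ we obtain
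$$A_{t+1}\le(1-2\mu\gamma_t)A_t+C_1\gamma_t^2(1+A_t+B_t),\qquad B_{t+1}\le0.9B_t+C(1+A_t).$$
Thus $W_t=A_t+20C_1\gamma_t^2B_t$ satisfies $W_{t+1}\le(1-\frac32\mu\gamma_t)W_t+C\gamma_t^2$ for large $t$. Since $\mu\gamma_t=1/(t+\beta)$, this gives $A_t=O(1/t)$, and then $B_t=O(1)$.

It follows that $P(t)$ is bounded, that the $O(\cdot)$ term in (11) tends to zero, and that $g_m(t)-\zeta_m(t)\to0$ in $L^2$. The variables $\|g_m(t)\|_2^2$ are therefore uniformly integrable. By (9) and convexity, so are the variables $N(t)^2$. Also $\|\theta(T)-z(T)\|_{L^2}=O(1/T)$, so $E_-$ and $E_+$ are the lower and upper limits of $TA_T$.

**Passage to the frozen chain.** For $k\ge2$, let $\nu_{T,k}$ be the probability law on $\{0,\dots,T-1\}$ with weights proportional to $(t+\beta)^{k-2}$. As $t\to\infty$, uniformly in $T>t$,
$$\prod_{j=t+1}^{T-1}\Big(1-\frac k{j+\beta}\Big)=(1+o(1))\Big(\frac{t+\beta}{T+\beta}\Big)^k.$$
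Iterating (11) from a large fixed round therefore gives
$$\frac{\sum_t\nu_{T,2L/\mu}(t)P(t)}{\mu(2L-\mu)}-o(1)\le TA_T\le\frac{\sum_t\nu_{T,2}(t)P(t)}{\mu^2}+o(1).\tag{12}$$

We finish with the Krylov–Bogolyubov argument. Draw $t$ from $\nu_{T,k}$, independently of the algorithm. The laws of $e(t-1)$ are tight. Since the weights are monotone and their maximum tends to zero, the laws of $e(t-1)$ and $e(t)$ differ by $o(1)$ in total variation. Every sequence $T\to\infty$ thus has a subsequence along which both converge to the same law $\Pi$.

Now $\zeta(t)$ is independent of $e(t-1)$, while $g(t)-\zeta(t)\to0$ and $\lambda_t\to1$ in probability. By the continuity in Lemma 1, round $t$ converges in law to one step of (4) started from $\Pi$. Hence $\Pi$ is stationary. By uniform integrability, $\sum_t\nu_{T,k}(t)P(t)$ converges along the subsequence to the noise power of $\Pi$. An idle coordinate is zero in every $e(t)$, and hence under $\Pi$. The theorem follows from (12). ∎

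## Appendix C: Proof of Theorem 2

By Theorem 1, it suffices to bound $P$ under an arbitrary stationary law.

**Upper bounds.** We always have $\mathbb E\|\bar\zeta\|_2^2\le G^2$, which settles BC. If $\chi_2=0$, then (1) gives $\mathbb E\|\bar e'\|_2^2\le\sqrt d\,G^2/q_2$, which settles DC.

For NC, put $Z=\frac1M\sum_m\|\zeta_m\|_2$. By Lemma 1, $\|v\|_\infty\le Z$ and $\mathbb E[\|v\|_1\mid\zeta]\le\sqrt d\,Z$. Then (1) gives $\mathbb E\|e_0'\|_2^2\le\sqrt d\,G^2/q_1$.

For LFL, iterate $\|e_m'\|_\infty\le(\|\zeta_m\|_2+\|e_m\|_\infty)/q_2$ in the stationary chain. This shows that $\|e_m\|_\infty$ has $L^2$ norm at most $G/(q_2-1)\le2G/q_2$. Consequently $\|v\|_\infty$ has $L^2$ norm at most $2G$. Since $v=\bar\zeta+\bar e-\bar e'$, the $L^2$ norm of $\|v\|_1$ is at most $\sqrt d\,G+4dG/q_2\le5dG/q_2$. By (1) and the Cauchy–Schwarz inequality,
$$\mathbb E\|e_0'\|_2^2\le\min\Big\{\frac{10dG^2}{q_1q_2},\ \frac{dG^2}{q_1^2}\Big\}.$$
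As $K\ge1$, all four schemes satisfy $P\le11KG^2$.

**Lower bounds.** We need two lemmas, which are also used for Theorems 3 and 4.

**Lemma 2.** *Under Assumption 3 and any stationary law, almost surely $x_{m,1}=s_{m,1}=\sigma_mR_m$ and $\|x_m\|_\infty=R_m$. In particular, device $m$ rounds to the grid $(R_m/q_2)\mathbb Z$.*

*Proof.* This is immediate if $\chi_2=0$. For $\chi_2=1$, let $\mathcal S$ be the set of states with $e_{m,1}=0$ and $\|e_m\|_\infty\le1/q_2$. From such a state, $|x_{m,i}|\le\frac12+\frac1{200}<R_m$ for $i>1$. The conclusion then holds, and the next state is again in $\mathcal S$.

The set $\mathcal S$ can be reached from every state. With probability at least $2^{-d}$, all entries of $x_m$ are rounded to a nearest grid point, and then $\|e_m'\|_\infty\le(1+\|e_m\|_\infty)/(2q_2)$. Finitely many such steps give $\|e_m\|_\infty\le1/2$. Take one more such step with $\sigma_me_{m,1}\ge0$. Entry 1 is then the largest, so it is sent exactly and the new state is in $\mathcal S$. An absorbing set that can be reached from every state has full measure under every stationary law. ∎

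**Lemma 3.** *Let $\chi_1=0$, let Assumption 3 hold, and fix a stationary law.*

*(a) If $R_2$ has a bounded density, then*
$$\mathbb E\|e_0'\|_2^2\ge\frac{c\,q_2^2}{q_1q_{\max}}\,\mathbb E\|e_1'\|_2^2,$$
*where $c$ depends only on $M$ and the bound on the density.*

*(b) If $q_1\le q_2\sqrt{M/2}$, then $P\ge c\big(1/M+(q_2/q_{\max})^2\,\mathbb E\|\bar e'\|_2^2\big)$ for an absolute constant $c$.*

*Proof.* See Appendix F. ∎

Take $\nabla F_m(\theta,\xi)=\mu\theta+\xi$ and $\theta(0)=0$. Let $\xi=\zeta_m$ be as in Assumption 3, with $u_{m,i}$ uniform on $[-\rho_i,\rho_i]$ and $\rho_i=1/(100\sqrt d)$. Let $R_1=1$, and let the other $R_m$ be uniform on $[3/5,1]$. Then $\mathbb E\|\zeta_m\|_2^2\le2$, and any other value of $G$ is obtained by scaling. Also $\mathbb E\|\bar\zeta\|_2^2\ge9/(25M)$, which settles BC.

If $\chi_2=0$, then
$$\mathbb E(e_{m,i}')^2=\mathbb E\big[|u_{m,i}|(R_m/q_2-|u_{m,i}|)\big]\asymp\rho_i/q_2.\tag{13}$$
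The errors of different devices are uncorrelated, so $\mathbb E\|\bar e'\|_2^2\ge c\sqrt d/q_2$. This settles DC, and also NC when $q_2\le q_1$. When $q_1<q_2$, Lemma 3(a) and (13) give $\mathbb E\|e_0'\|_2^2\ge c\sqrt d/q_1$ for NC.

For LFL we use the uniformity of the phase of a fixed-step error feedback loop, which is classical for sigma–delta modulation [18]. By Lemma 2, for $1<i<d$,
$$q_2e_{1,i}'\equiv q_2x_{1,i}=q_2e_{1,i}+q_2u_{1,i}\pmod1.$$
Every nonconstant Fourier coefficient of $q_2u_{1,i}$ modulo 1 has modulus less than one. Stationarity forces the corresponding coefficients of $q_2e_{1,i}$ to vanish. Thus $q_2x_{1,i}$ is uniform modulo 1, and
$$\mathbb E(e_{1,i}')^2=q_2^{-2}\int_0^1p(1-p)\,dp=\frac1{6q_2^2}.$$
Lemma 3(a) now gives $P\ge c(d-2)/(q_1q_{\max})$. ∎

## Appendix D: Proof of Theorem 3

Fix $m$ and $i$, multiply the entry by $q_2$, and drop the indices. By Lemma 2 we obtain a stationary scalar chain
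$$x=e+u,\qquad e'=x-s,$$
where $s$ is the stochastic rounding of $x$ to $R\mathbb Z$, and $e,u,R$ are independent. With $\rho=q_2\rho_i\le1/100$, we have $|u|\le\rho$, $\mathbb Eu=0$ and $\mathbb Eu^2\ge\rho^2/3$. Also $|e|\le1$ and $|x|\le1.01$. Constants in this appendix depend only on $w$. Put
$$a=\mathbb E|x|,\qquad J=2\,\mathbb Ew(|x|),\qquad\kappa=\mathbb E[1/R]\in[1,5/3].$$

**Step 1: $\Pr(s\ne0)\asymp\mathbb Ee^2\asymp J\asymp a$.** First, $\Pr(s\ne0\mid x,R)=\min\{1,|x|/R\}\asymp|x|$.

Next, $\mathbb E[(e')^2\mid x]\le|x|$. For $|x|\le1/2$ this conditional expectation equals $|x|(\mathbb ER-|x|)\ge|x|/10$. For $1/2\le|x|\le1.01$ it is continuous and positive, and hence bounded below. So $\mathbb Ee^2\asymp a$.

Finally, $J\le Ca$ because $w(y)\le Cy$. For the converse, $w\ge c$ on $I=[0.61,0.99]$, so it suffices to show that $a\le C\Pr(|x|\in I)$. Given $|x|=y$, consider the following events, in each of which $|s|=R$.

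| Range of $y$ | Event for $R$ | Probability at least | Range of the next magnitude |
|---|---|---|---|
| $[0,0.35]$ | $R-y\in[0.62,0.63]$ | $cy$ | $I$ |
| $[0.35,0.61]$ | $R-y\in[0.30,0.34]$ | $c$ | $[0.29,0.35]$ |
| $[0.99,1.01]$ | $y-R\in[0.30,0.34]$ | $c$ | $[0.29,0.35]$ |

By stationarity, the first row gives $\mathbb E[|x|;|x|\le0.35]\le C\Pr(|x|\in I)$. The other two rows show that their ranges have probability at most
$$C\Pr(0.29\le|x|\le0.35)\le C\,\mathbb E[|x|;|x|\le0.35].$$
Adding the contributions of all the ranges proves the claim.

**Step 2: a balance equation.** For $0<r\le1/2$, let $h_r(y)=(r^2+y^2)^{-1/2}$. Since $e'=x$ when $s=0$, stationarity gives
$$\mathbb E[h_r(e');s\ne0]=\mathbb E[h_r(x);s\ne0]-\mathbb E[h_r(x)-h_r(e)].\tag{14}$$

We evaluate the left side given $|x|=y$. If $y\le1/2$, a nonzero message leaves $|e'|\ge1/10$. The contribution is then $O(y)$, and $w(y)=0$.

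If $y>1/2$, a nonzero message has magnitude $R$ or $2R$. Magnitude $2R$ leaves $|e'|\ge0.19$ and contributes $O(1)$. Magnitude $R$ has probability $1-|y-R|/R$. Since $|b|h_r(b)\le1$ and $w$ is Lipschitz, it contributes
$$\int_{-1}^1h_r(b)\,w(y-b)\,db+O(1)=2w(y)\log(1/r)+O(1).$$
The left side of (14) is therefore $J\log(1/r)+O(a)$.

On the right side, $\mathbb E[h_r(x);s\ne0]=\kappa\,\mathbb E[|x|h_r(x)]+O(a)$. Indeed, the two conditional expectations given $x$ agree for $|x|\le3/5$, and both are bounded otherwise. Define
$$\Phi_r(y)=\kappa\,\mathbb E\big[|y+u|\,h_r(y+u)\big]-\mathbb E\big[h_r(y+u)-h_r(y)\big].$$
We have shown that, uniformly in $r$,
$$\mathbb E\Phi_r(e)=J\log(1/r)+O(a).\tag{15}$$

**Step 3: the order of $a$.** The second derivative $h_r''(y)=(2y^2-r^2)(r^2+y^2)^{-5/2}$ satisfies
$$|h_r''(y)|\le\min\{r^{-3},2|y|^{-3}\},\qquad h_r''(y)\le-\tfrac14r^{-3}\quad\text{for }|y|\le r/2.\tag{16}$$
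Take $r_0=2\rho^{2/3}$, so that $\rho\le r_0/8$ and $\rho^2/r_0^3=1/8$. We apply Taylor's theorem to the second term of $\Phi_{r_0}$, using $\mathbb Eu=0$. This term is at most $1/16$ in absolute value, so $\Phi_{r_0}\le2$.

If $|y|\le3r_0/8$, the concavity in (16) gives $\Phi_{r_0}(y)\ge\mathbb Eu^2/(8r_0^3)\ge1/192$. If $|y|>3r_0/8$, then $|y+u|\ge r_0/4$, and $\Phi_{r_0}(y)\ge17^{-1/2}-1/16$. Thus
$$1/192\le\Phi_{r_0}\le2\quad\text{everywhere}.\tag{17}$$
Combine (15) and (17) with $J\asymp a\le1.01$ and $\log(1/r_0)\asymp\log(1/\rho)$. This gives $a\asymp1/\log(1/\rho)$, and Step 1 completes the first assertion.

**Step 4: the limit law.** Let $U=\log|e|/\log\rho\in[0,\infty]$. Every sequence $\rho\to0$ has a subsequence along which $U$ converges in law on $[0,\infty]$ to some $U_\infty$, and $J\log(1/\rho)/\kappa$ converges to a finite number $j$.

Fix $0<\alpha<2/3$ and take $r=\rho^\alpha$. The function $|y|h_r(y)$ is $(1/r)$-Lipschitz, and both $\rho/r$ and $\rho^2/r^3$ tend to zero. Hence, uniformly in $e$,
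$$\Phi_r(e)=\kappa\big(1+\rho^{2(\alpha-U)}\big)^{-1/2}+o(1).$$
By (15), whenever $\alpha$ is not an atom of $U_\infty$,
$$\Pr(U_\infty<\alpha)=j\alpha.\tag{18}$$

Now let $\alpha<\alpha'<2/3$. If $|e|\le\rho^{\alpha'}$, then $\Phi_r(e)=o(1)$ while $\Phi_{r_0}(e)\ge1/192$. If $|e|>\rho^{\alpha'}$, then (16) gives $\Phi_{r_0}(e)=\kappa+o(1)\ge\Phi_r(e)-o(1)$. Subtracting (15) at $r$ from (15) at $r_0$ yields
$$\Pr(U\ge\alpha')\le192\,\kappa j\,(2/3-\alpha)+o(1).$$
Passing to the limit and then letting $\alpha\uparrow2/3$ shows that $\Pr(U_\infty\ge2/3)=0$. By (18), $j=3/2$ and $U_\infty$ is uniform on $[0,2/3]$. All subsequential limits agree, which proves the second assertion. ∎

## Appendix E: Proof of Theorem 4

By Theorem 1, it again suffices to bound $P$. We have $\mathbb E\|\bar\zeta\|_2^2\asymp(1+\sum_i\rho_i^2)/M$, which settles BC. For $\chi_2=0$, (13) holds under Assumption 3 and gives $\mathbb E\|\bar e'\|_2^2\asymp\sum_i\rho_i/(Mq_2)$. This settles DC, since $\rho_i^2\le\rho_i/q_2$.

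Now let $\chi_1=0$ and put $X=\max_m\sum_{i>1}\mathbb E|x_{m,i}|$. By Lemma 2, $\|v\|_\infty\le1$. Entry 1 of $v$ is broadcast exactly unless another entry is larger, in which case the bounds (1) for that entry also cover entry 1. Hence
$$\mathbb E\|e_0'\|_2^2\le2\min\Big\{\frac1{q_1}\sum_{i>1}\mathbb E|v_i|,\ \frac1{q_1^2}\sum_{i>1}\Pr(v_i\ne0)\Big\}\le2X\min\Big\{\frac1{q_1},\frac{2Mq_2}{q_1^2}\Big\}.\tag{19}$$
The last step uses $\mathbb E|s_{m,i}|=\mathbb E|x_{m,i}|$ and the fact that a nonzero $s_{m,i}$ has magnitude at least $3/(5q_2)$.

For NC, we have $X\le\sum_i\rho_i$. Then (19), (13) and Lemma 3(a) give
$$\mathbb E\|e_0'\|_2^2\asymp\frac{q_2}{q_1q_{\max}}\sum_i\rho_i.$$
Adding the uplink term gives the stated order. For LFL, Theorem 3 gives $X\asymp D/q_2$ and $\mathbb E\|e_m'\|_2^2\asymp D/q_2^2$. Then (19) and Lemma 3(a) give $\mathbb E\|e_0'\|_2^2\asymp D/(q_1q_{\max})$. This completes the table.

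The first inequality in (6) follows from Lemma 3(b) and $\mathbb E\|\bar e'\|_2^2\asymp D/(Mq_2^2)$. For the second, (13) and (19) give
$$P\le\frac{1+\sum_i\rho_i^2}{M}+\frac{\sum_i\rho_i}{Mq_2}+\frac{2\sum_i\rho_i}{q_1}\le\frac1M+2\sum_i\rho_i.\qquad∎$$

## Appendix F: Proof of Lemma 3

Since $v_d=0$, the PS rounds to $\ell\mathbb Z$ with $\ell=\|v\|_\infty/q_1$. For $1<i<d$, let $p_{m,i}$ be the probability that device $m$ rounds the magnitude of entry $i$ upward. By Lemma 2, it is a function of $(e_m,u_m,R_m)$ and does not involve the signs $\sigma_1,\dots,\sigma_M$. Entries $1$ and $d$ have no uplink error.

**Part (a).** With probability $2^{1-M}$, all the signs agree. On this event, with $S=\sum_mR_m$, we have $\|v\|_\infty=|v_1|=S/M$. So $\ell=S/(Mq_1)\ge3/(5q_1)$, whatever the outcomes of the uplink roundings.

Fix $i$, and condition on the state, the inputs and all the uplink roundings except that of $x_{1,i}$. Then $v_i$ takes two values that differ by $R_1/(Mq_2)$, each with probability at least $p_{1,i}(1-p_{1,i})$. By the triangle inequality, their distances to $\ell\mathbb Z$ sum to at least $\ell\operatorname{dist}(Y,\mathbb Z)$, where $Y=q_1R_1/(q_2S)$. By (7), the conditional mean of $(e_{0,i}')^2$ is at least
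$$\tfrac12\,\ell^2\,p_{1,i}(1-p_{1,i})\operatorname{dist}(Y,\mathbb Z).\tag{20}$$

We average this bound over $R_2$, which does not affect $p_{1,i}$. The variable $Y$ is monotone in $R_2$, and its derivative has magnitude between $3q_1/(5M^2q_2)$ and $q_1/q_2$. So $Y$ has density at most $Cq_2/q_1$ on an interval of length at most $q_1/q_2$. It follows that
$$\Pr(\operatorname{dist}(Y,\mathbb Z)\le b)\le Cb\,q_{\max}/q_1\qquad\text{for all }b>0,$$
and hence $\mathbb E\operatorname{dist}(Y,\mathbb Z)\ge cq_1/q_{\max}$. Finally, $\mathbb E[p_{1,i}(1-p_{1,i})]\ge q_2^2\,\mathbb E(e_{1,i}')^2$. Taking expectations in (20) and summing over $i$ proves (a).

**Part (b).** Consider the event $|\sum_m\sigma_mR_m|\ge\frac65\sqrt{M/2}$. Given the state and all the $R_m$ and $u_m$, its probability is at least an absolute constant. For large $M$ this follows from the Berry–Esseen theorem, since $R_m\in[3/5,1]$. For the remaining $M\ge2$, the event occurs whenever all signs agree.

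Condition on $x_1,\dots,x_M$ in this event. The entries of $v$ are then independent. Put $\ell_*=6/(5q_1\sqrt{2M})$. The hypothesis on $q_1$ gives $\ell_*\ge6/(5Mq_2)$. For $1<i<d$, define
$$\ell_i=\max_{j\ne i}|v_j|/q_1\ge\ell_*,\qquad b_i=\ell_i/\lfloor\ell_i/\ell_*\rfloor\in[\ell_*,2\ell_*).$$
Then $b_i$ is independent of $v_i$, and $\ell_i\mathbb Z\subset b_i\mathbb Z$. Moreover, $\ell=\ell_i$ for all but at most one $i$. Using (7) and $\operatorname{dist}(y,b\mathbb Z)\ge(b/\pi)|\sin(\pi y/b)|$, we obtain
$$\mathbb E\big[\|e_0'\|_2^2\mid x\big]\ge\frac{\ell_*^2}{\pi^2}\Big(\sum_{1<i<d}\mathbb E\big[\sin^2(\pi v_i/b_i)\mid x\big]-1\Big).\tag{21}$$

The variable $v_i$ is a sum of independent two-point variables with gaps $a_m=R_m/(Mq_2)\le5b_i/6$. Its variance is
$$V_i=\sum_ma_m^2p_{m,i}(1-p_{m,i})\le\frac1{4Mq_2^2}.$$
Given $b_i$, let $\varphi$ be its characteristic function at $2\pi/b_i$. Since $\sin(\pi y)\ge3y/5$ on $[0,5/6]$,
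$$|\varphi|^2=\prod_m\big(1-4p_{m,i}(1-p_{m,i})\sin^2(\pi a_m/b_i)\big)\le\exp(-cV_i/\ell_*^2).$$
The conditional mean of $\sin^2(\pi v_i/b_i)$ is at least $(1-|\varphi|)/2$. Therefore
$$\ell_*^2\,\mathbb E\big[\sin^2(\pi v_i/b_i)\mid x\big]\ge c\min\{\ell_*^2,V_i\}\ge c\,(q_2/q_{\max})^2V_i.$$
The $V_i$ do not involve the signs, and $\sum_i\mathbb EV_i=\mathbb E\|\bar e'\|_2^2$. Averaging (21) over the event gives
$$\mathbb E\|e_0'\|_2^2\ge c\,(q_2/q_{\max})^2\,\mathbb E\|\bar e'\|_2^2-\ell_*^2/\pi^2.$$
Since $\ell_*^2/\pi^2\le1/(50M)$ and $\mathbb E\|\bar\zeta\|_2^2\ge9/(25M)$, part (b) follows from (5). ∎
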